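# Logarithmic Bounds from Polynomial Resource Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized type systems with polynomial potentials, including liquid resource types, give merge sort a quadratic bound. This article shows that the same potentials can prove $n\log n$. Under resource-polymorphic recursion a function has infinitely many types, and we study their pointwise infimum, the *principal bound*. We consider first-order list programs whose recursive calls either continue a loop or shrink a size by a constant factor, with affine size bounds derivable in the type system. For every such program, the principal bound is at most a constant times the solution of the cost recurrence, using potentials of fixed degree. We also give finite certificates for logarithmic and fractional-power bounds. For programs that only compare elements, certificates of a given shape are found by linear programming, together with their value-dependent annotations. One of them proves the optimal bound $O(n\log(2+\mathrm{Inv}/n))$ for an adaptive sort, where $\mathrm{Inv}$ counts inversions. A bound of the same form is optimal, for comparison trees, when any fixed permutation pattern replaces inversions.

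## 1 Introduction

Merge sort is one of the first algorithms that a student learns to analyze. It halves its input and does linear work on each level, so it makes about $n\log_2 n$ comparisons. Type-based amortized analysis handles much more intricate programs automatically. For merge sort, however, it reports a quadratic bound.

**Resource analysis.** Automatic amortized resource analysis (AARA) stores *potential* in data structures and uses linear constraints to show that the potential covers all costs [10]. Polynomial potentials [7, 8] yield polynomial bounds. The *liquid resource types* (LRT) of Knoth, Wang, Reynolds, Hoffmann, and Polikarpova [16] let potential depend on the stored values. For example, a list can carry one unit per inversion, which pays for the moves of insertion sort.

**Challenge: Bounds between the powers.** Knoth et al. point out two limitations that concern us here. Their system cannot give ordinary merge sort an $n\log n$ bound. It also checks value-dependent bounds without inferring them.

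The first limitation looks inherent. A polynomial potential that depends only on the relative order of the elements must be quadratic in the worst case if it pays for *any* comparison sort (Proposition 2). Other work has therefore added logarithmic potentials [11] or a second analysis [21]. *Can polynomial potentials and linear constraints prove such bounds on their own?*

**Logarithms via principal bounds.** The obstacle applies to one type at a time. Merge sort has a type with potential

$$kn+\frac{n(n-1)}{2^k}$$

for every $k\ge0$. Each of these bounds is quadratic, and each holds for all inputs. Their infimum is at most $n\lceil\log_2 n\rceil+n$, which even has the right leading constant. We call the infimum over all types of a function its *principal bound*.

**Automation via certificates.** An infinite family of types can follow from finitely many checks of the function body. One potential pays for the whole computation and decays along the recursion. A second pays for one level. For fixed rates of decay and growth, these checks are linear constraints, even when the potentials depend on values.

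**Contributions.** We work in a first-order list calculus with real annotations. It combines the value-dependent potentials of LRT with the multivariate potentials [7] and resource-polymorphic recursion [9] of AARA. We give:

1. A *completeness theorem relative to recurrences* (Theorem 6). For nested loops and divide-and-conquer recursion with derivable size bounds, affine at recursive calls, the principal bound is within a constant of the recurrence or better.
2. *Finite certificates* for bounds such as $Q\log(2+P/Q)$, where $P$ and $Q$ are potentials (Theorem 7).
3. *Inference by linear programming* of value-dependent types and certificates, for comparison programs and a fixed degree, template, and pair of rates (Theorem 8).
4. A *typed sorting function that is optimal for inversions* (Theorem 9), and the optimal comparison bound for every pattern count (Theorem 10).
5. A *logarithm-free LRT datatype*, with real coefficients, that gives the golden-ratio bound for skew heaps (Proposition 11).

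## 2 Overview

### 2.1 Background: Potentials in Types

The polynomial list types of LRT give a list $[v_1,\dots,v_n]$ the potential

$$\sum_{j\le d}\ \sum_{i_1<\dots<i_j}\theta_j(v_{i_1},\dots,v_{i_j}),\qquad\theta_j\ge0 .$$

Constant $\theta_j$ give combinations of the binomial coefficients $\binom nj$. The choice $\theta_2(x,y)=[x>y]$ gives the number of inversions, $\mathrm{Inv}$.

A signature $\Phi\to\Psi$ says that potential $\Phi$ on the arguments pays for the call and leaves $\Psi$ on the results. A *cost-free* signature ignores costs and only moves potential. *Resource-polymorphic recursion* allows a recursive call to use a different signature from the one being checked.

### 2.2 Our Contribution: Principal Bounds

**Merge sort.** In the following code, `tick 1` marks a comparison.

```
merge [] ys = ys
merge xs [] = xs
merge (x:xs) (y:ys) | x <= y = tick 1; x : merge xs (y:ys)
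                    | x >  y = tick 1; y : merge (x:xs) ys

halve []       = ([], [])
halve [x]      = ([x], [])
halve (x:y:zs) = let (l,h) = halve zs in (x:l, y:h)

msort []       = []
msort [x]      = [x]
msort (x:y:zs) = let (l,h) = halve zs
                 in merge (msort (x:l)) (msort (y:h))
```

Two units per pair of elements pay for `msort`. Now suppose that $v$ units per element and $u$ units per pair suffice, and check the body again with this signature at the recursive calls. Halving separates at least half of the pairs, so the caller needs only $u/2$ per pair. One more unit per element pays for `merge`. Repeating the step $(v,u)\mapsto(v+1,u/2)$ produces the family from Section 1.

**Value-dependent resource bounds.** The decaying potential need not be a function of the length.

```
peel m []              = ([], [])
peel m (x:xs) | m <= x = tick 1; let (s,r) = peel x xs in (x:s, r)
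              | m >  x = tick 1; let (s,r) = peel m xs in (s, x:r)

split []                = ([], [])
split [x]               = ([x], [])
split (x:y:zs) | x <= y = tick 1; let (l,h) = split zs in (x:l, y:h)
               | x >  y = tick 1; let (l,h) = split zs in (y:l, x:h)

asort []     = []
asort (x:xs) = let (s,r) = peel x xs; (l,h) = split r
               in merge (x:s) (merge (asort l) (asort h))
```

Here `peel` removes the left-to-right maxima, which are already sorted. Every remaining element loses an inversion, so `asort` has a type of order $n+\mathrm{Inv}$. Next, `split` separates the smaller from the larger element of each adjacent pair, which destroys at least a third of the inversions. We obtain types of order $kn+(2/3)^k\,\mathrm{Inv}$ for all $k\ge1$. Their infimum is $O(n\log(2+\mathrm{Inv}/n))$.

## 3 Technical Details

### 3.1 Setting the Stage: A First-Order Core Language

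Fix a set $A$ of elements. A function takes a tuple of elements and a tuple of lists, and returns a tuple of lists. It is defined by finitely many clauses

$$f(\bar x;\bar p)\mid G\ =\ \mathsf{tick}\ c;\ \ \bar y_1\leftarrow g_1(\bar e_1;\bar t_1);\ \dots;\ \bar y_r\leftarrow g_r(\bar e_r;\bar t_r);\ \ \mathsf{return}\ \bar t .$$

The cost $c\ge0$ is a constant. The guard $G$ and the element expressions $e$ depend only on the element variables of the clause. A list term has the form $e_1:\dots:e_j:z$ or $e_1:\dots:e_j:[\,]$, where $z$ is a list variable. Patterns $\bar p$ are list terms built from distinct variables.

Evaluation picks a matching clause whose guard holds and runs its calls in order. Its cost is the sum of all ticks. A program is a sequence of functions, each of which calls only itself and earlier functions. The code in Section 2 takes this form once intermediate results are named.

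### 3.2 Potentials

A *potential* of degree at most $d$ on a tuple $\bar\ell$ of lists is a function

$$\Phi(\bar\ell)=\sum_I\theta(\bar\ell|_I),\qquad\theta\ge0 .$$

Here $I$ ranges over the sets of at most $d$ positions in $\bar\ell$, and $\bar\ell|_I$ is the tuple of subsequences that $I$ selects. By induction on length, $\Phi$ determines its coefficients $\theta$. We write $\Phi\succeq\Psi$ if $\Phi-\Psi$ is a potential. This is the usual comparison of annotations, coefficient by coefficient.

**Lemma 1.** Potentials are closed under nonnegative combinations, products, and substitution of list terms whose elements have fixed values. These operations preserve $\succeq$.

*Proof.* For a product, group the pairs of position sets by their union $I$. The sum of each group depends only on $\bar\ell|_I$. The same grouping handles the substitution of one variable for two. Substituting $e:z$ gives the coefficient $\theta(u)+\theta(e:u)$ on a subsequence $u$ of $z$, which is the shift operator of LRT. Substituting $[\,]$ drops terms. Monotonicity follows by applying closure to differences, using $PQ-P'Q'=(P-P')Q+P'(Q-Q')$ for products. ∎

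Whenever elements are compared, we assume that $A$ is an infinite linear order. A function of elements is *order-invariant* if it depends only on the outcomes of comparisons between its arguments.

**Proposition 2.** If an order-invariant potential bounds the number of comparisons of a comparison sort, then its maximum on lists of length $n$ is $\Omega(n^2)$.

*Proof.* Suppose that $\theta$ vanishes on all sequences of two or more distinct elements. Then the potential is $O(n)$ on permutations, which contradicts the lower bound $\log_2 n!$. So $\theta$ is positive on some sequence of length $j\ge2$. Repeating each of its entries at least $\lfloor n/j\rfloor$ times gives potential $\Omega(n^j)$. ∎

### 3.3 Typing Rules and Soundness

A *signature* has the form $f(\bar a):_\kappa\Phi\to\Psi$. Here $\bar a$ are the element arguments, and $\Phi,\Psi$ are potentials on the list arguments and results. The *mode* $\kappa\ge0$ multiplies all costs, so mode $0$ is cost-free. When we omit $\bar a$, we mean a family with one signature for each $\bar a$.

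Fix a set $\Sigma$ of signatures, a clause, and values for its element variables. The judgment $\Sigma\vdash_\kappa\{P\}\,s\,\{P'\}$ says that the sequence of calls $s$ turns potential $P$ into $P'$. Both are potentials on the list variables in scope. The empty sequence requires $P\succeq P'$, and sequences compose through an intermediate potential. The rule for a call is

$$\frac{\begin{array}{c}g(\bar e):_{\kappa_i}\Phi_i\to\Psi_i\ \text{ for finitely many }i\qquad\sum_i\kappa_iR_i\succeq\kappa\\[2pt] P\succeq\sum_iR_i\,\Phi_i(\bar t)\qquad\sum_iR_i\,\Psi_i(\bar y)\succeq P'\end{array}}{\Sigma\vdash_\kappa\{P\}\ \bar y\leftarrow g(\bar e;\bar t)\ \{P'\}}\quad(\text{T-Call})$$

The *multipliers* $R_i$ are potentials on the variables in scope before the call. Each signature in the premise belongs to $\Sigma$ or is the trivial cost-free signature $1\to1$, which carries potential past the call. Nonconstant multipliers play the role of the mixed terms in the multivariate let rule of [7].

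We say that $\Sigma$ *justifies* $f(\bar a):_\kappa\Phi\to\Psi$ if the following holds for every clause of $f$ and all values of its element variables that agree with $\bar a$ and satisfy the guard. There is a potential $P$ with

$$\Phi(\bar p)\succeq\kappa c+P\qquad\text{and}\qquad\Sigma\vdash_\kappa\{P\}\ \text{calls}\ \{\Psi(\bar t)\}.$$

A set is *closed* if it justifies each of its members. The union $\mathcal D$ of all closed sets is closed, and its members are *derivable*. Thus any set $\Sigma$ justified by $\mathcal D\cup\Sigma$ is derivable. We omit $\mathcal D$ from judgments.

**Lemma 3 (Soundness).** If $f(\bar a):_\kappa\Phi\to\Psi$ is derivable and $f(\bar a;\bar\ell)$ returns $\bar v$ at cost $c$, then $\Phi(\bar\ell)\ge\kappa c+\Psi(\bar v)$.

*Proof.* By induction on the evaluation. For a call of cost $c'$, multiply the induction hypotheses by the nonnegative values $R_i$ and add them. This gives $P\ge\kappa c'+P'$. Chain these inequalities along the clause. ∎

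Hence the cost of a terminating run is at most the *principal bound*

$$B_f(\bar a;\bar\ell)=\inf\{\Phi(\bar\ell): f(\bar a):_1\Phi\to0\text{ is derivable}\}.$$

From now on, all polynomials have nonnegative coefficients, and $\succeq$ compares them coefficientwise.

**Lemma 4 (Algebra of derivations).**

1. Derivable signatures and judgments are closed under nonnegative combinations, with modes combined in the same way. Signatures remain derivable if we raise the input potential, lower the output potential, or lower the mode.
2. If $\vdash_0\{P\}\,s\,\{P'\}$ and $\vdash_0\{Q\}\,s\,\{Q'\}$, then $\vdash_0\{PQ\}\,s\,\{P'Q'\}$. Consequently $\vdash_0\{\varphi(P)\}\,s\,\{\varphi(P')\}$ for every polynomial $\varphi$.

*Proof.* (1) Add and scale the premises of the rules. The three weakenings preserve all premises.

(2) By (1), we may assume that cost-free derivations use only cost-free signatures. Let $\Pi$ consist of all products $\Phi\Phi'\to\Psi\Psi'$ of two derivable cost-free signatures of the same $g(\bar a)$. The trivial signature is derivable, so it may be a factor. By Lemma 1, multiplying two instances of T-Call gives an instance over $\Pi$ with multipliers $R_iR'_j$. Applied to justifications, this shows that $\Pi$ is closed. Applied to the two given judgments, it proves the claim. ∎

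**Lemma 5 (Paying for calls).** Let $\Sigma\supseteq\mathcal D$. Suppose that, for the $i$-th call of a clause, $\Sigma$ contains $g_i(\bar e_i):_1\Phi_i\to0$ and we have $\vdash_0\{P_i\}\ \text{earlier calls}\ \{\Phi_i(\bar t_i)\}$. If this holds for all $i$, then $\Sigma\vdash_1\{\sum_iP_i\}\ \text{calls}\ \{0\}$.

*Proof.* At call $j$, use $\Phi_j\to0$ with multiplier $1$. Add the instances of T-Call that the derivations with $i>j$ use at this call. ∎

### 3.4 Principal Bounds Solve Recurrences

**Sizes.** Give each function a potential $\mu_f$, its *size*, and a potential $\lambda_f\preceq\mu_f$, its *rank*. They may depend on the element arguments, with bounded degree. Typically the size is the total length of the arguments and the rank is the length of the list being traversed. Inside a clause, $\mu$ and $\lambda$ denote their values on the patterns.

A polynomial $\psi(X)$ is a *size bound* for a call $g(\bar e;\bar t)$ if

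$$\vdash_0\{\psi(\mu)\}\ \text{earlier calls}\ \{\mu_g(\bar e;\bar t)\}.$$

This and the following conditions must hold for all element values that satisfy the guard.

**Definition.** A program is *sized* if every call $c$ has a size bound $\psi_c$, and there is $\gamma\in(0,1)$ such that every clause is of one of two kinds.

- A *loop clause* has exactly one recursive call $f(\bar e;\bar t)$, with size bound $X$. Moreover $\lambda\succeq1$ and $\vdash_0\{\lambda-1\}\ \text{earlier calls}\ \{\lambda_f(\bar e;\bar t)\}$.
- A *dividing clause* has any number of recursive calls. For each of them, $\psi_c$ is affine and $\gamma X$ is also a size bound. If there is a recursive call, then $\mu\succeq1$.

The bound $\gamma X$ ensures progress, and $\psi_c$ may be sharper. A call on half of the input typically has $\psi_c=X/2+1/2$ and $\gamma=3/4$.

**Recurrences.** For a recursive call in a dividing clause, put $s_c(N)=\min(\psi_c(N),\gamma N)$. The local cost of a clause $C$ is

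$$L_C(N)=\mathrm{tick}(C)+\sum_{c\text{ nonrecursive}}T_{g_c}(\psi_c(N)),$$

where $g_c$ is the function called by $c$. The *cost recurrence* sets $T_f(N)=1$ for real $0\le N\le1$, and otherwise

$$T_f(N)=1+N\sum_{C\text{ loop}}L_C(N)+\max_{C\text{ dividing}}\Big(L_C(N)+\sum_{c\text{ recursive in }C}T_f(s_c(N))\Big).\tag{1}$$

An empty maximum is $0$. Note that $T_f\ge1$. Recurrences of this kind are solved by the master theorem and the Akra–Bazzi method [1].

**Theorem 6 (Completeness for recurrences).** For every function $f$ of a sized program, there are constants $d_f,K_f$ with the following property. For every $N\ge0$, some polynomial $\varphi$ of degree at most $d_f$ satisfies

$$f:_1\varphi(\mu_f)\to0\ \text{ is derivable}\qquad\text{and}\qquad\varphi(N)\le K_f\,T_f(N).$$

In particular, $B_f\le K_f\,T_f(\mu_f)$ on every input.

*Proof.* Let $\mathcal F_f$ be the set of polynomials $\varphi$ for which $f:_1\varphi(\mu_f)\to0$ is derivable. It is upward closed under $\succeq$. We use induction on the position of $f$ in the program.

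For a clause $C$ and a number $N$, apply the induction hypothesis to each nonrecursive call $c$ at the point $\psi_c(N)$. This gives polynomials $\varphi_c\in\mathcal F_{g_c}$. Put

$$e_{C,N}=\mathrm{tick}(C)+\sum_{c\text{ nonrecursive}}\varphi_c\circ\psi_c .$$

There are constants $K,d$, independent of $N$, with $e_{C,N}(N)\le KL_C(N)$ and $\deg e_{C,N}<d$. Let $r$ bound the number of recursive calls in a clause, and enlarge $d$ until $r\gamma^d\le1/2$.

*Step 1: One unfolding.* Fix $N$ and polynomials $\varphi,e$. Suppose that $e\succeq e_{C,N}$ for every loop clause, and that every dividing clause satisfies

$$\varphi(\mu)\succeq e_{C,N}(\mu)+\sum_{c\text{ recursive}}\varphi_c(\chi_c(\mu)),\tag{2}$$

where $\chi_c$ is a size bound for $c$ and $\varphi_c\in\mathcal F_f\cup\{\varphi+Xe\}$. We claim that $\varphi+Xe\in\mathcal F_f$.

Since $\lambda_f\preceq\mu_f$, it suffices to justify the family $f:_1\varphi(\mu_f)+\lambda_f\,e(\mu_f)\to0$ from $\mathcal D$ and itself.

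In a dividing clause, Lemma 4(2) carries each summand of (2), including those inside $e_{C,N}$, to its call. It arrives as $\varphi_c$ applied to the size of the callee's arguments. This pays for the call, where in the case $\varphi_c=\varphi+Xe$ we use $\lambda_f\preceq\mu_f$ again. The remaining constant pays for the tick, and Lemma 5 applies.

In a loop clause, write the initial potential as

$$\big(\varphi(\mu)+(\lambda-1)\,e(\mu)\big)+e(\mu).$$

Lemma 4 carries the first part to the potential required by the recursive call. The second part pays for the tick and the other calls. Lemma 5 completes the claim.

*Step 2: A coarse type.* Let $e=\sum_Ce_{C,1}$ and $M=4r\,e(1)$. Put $\varphi=MX^d+e$ and $\varphi_0=\varphi+Xe$. In a dividing clause with a recursive call we have $\mu\succeq1$, and hence $\mu^j\preceq\mu^d$ for $j\le d$. Therefore

$$r\,\varphi_0(\gamma\mu)\preceq\big(M/2+2r\,e(1)\big)\mu^d=M\mu^d .$$

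So (2) holds with $\chi_c=\gamma X$ and $\varphi_c=\varphi_0$. It is immediate for clauses without recursive calls. By Step 1, $\varphi_0\in\mathcal F_f$.

*Step 3: A common shape.* Let $b$ bound the constant terms of the $\psi_c$ at recursive calls, and let $N_0=\max(2,b/(1-\gamma))$. For $N\ge N_0$ define

$$w_N(X)=\frac XN+2-\frac{N_0}N .$$

Since $w_N\succeq X/N$ and $w_N\succeq1$, every polynomial $h$ of degree at most $d$ satisfies

$$h\preceq h(N)\,w_N^d .\tag{3}$$

Now let $\chi=aX+b'$ with $b'\le b$, and suppose that $N'=\chi(N)$ lies in $[N_0,\gamma N]$. Then

$$w_{N'}\circ\chi\preceq w_N .\tag{4}$$

For the linear coefficients, this is $a/N'\le1/N$. For the constant terms, it is $(b'-N_0)/N'\le-\gamma N_0/N'\le-N_0/N$.

*Step 4: The types.* Let $K'=\max(K,\varphi_0(N_0))$. We show that

$$K'\,T_f(N)\,w_N^d\in\mathcal F_f\qquad\text{for all }N\ge N_0,$$

by induction on $\lfloor\log_{1/\gamma}N\rfloor$. For a recursive call $c$ in a dividing clause, choose $\chi_c\in\{\psi_c,\gamma X\}$ with $\chi_c(N)=s_c(N)$, and call this value $N'$.

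- If $N'\ge N_0$, take $\varphi_c=K'T_f(N')w_{N'}^d$ from the induction hypothesis and use (4).
- Otherwise, take $\varphi_c=\varphi_0$ and use (3), noting that $\varphi_0(N')\le K'$.

In both cases $\varphi_c\circ\chi_c\preceq K'T_f(s_c(N))\,w_N^d$. By (3), also $e_{C,N}\preceq K'L_C(N)\,w_N^d$. So (2) holds when $\varphi$ is $K'w_N^d$ times the maximum in (1).

Let $e$ be the sum of $e_{C,N}$ over the loop clauses. By (3),

$$Xe\preceq K'N\sum_{C\text{ loop}}L_C(N)\,w_N^d .$$

Step 1 and upward closure finish the induction.

Finally, $w_N(N)\le3$, and for $N<N_0$ we can use $\varphi_0$. The theorem holds with $d_f=d$ and $K_f=3^dK'$. ∎

The proof multiplies the budget $T_f(N)$ by a penalty $w_N^d$, which is bounded up to size $N$ and pays for larger inputs. Every level of the recursion uses the same shape, so the factor $3^d$ is lost only once.

### 3.5 Certificates and Inference

We now obtain families of types directly from the function body, without size bounds. For signatures $\sigma,\tau$ of $f$, write $\sigma\Leftarrow\tau$ if $\sigma$ has a justification in which every recursive call uses $\tau$ with multiplier $1$ and all other signatures used are derivable. By adding derivations, the relation $\Leftarrow$ is closed under nonnegative combinations. If $\sigma\Leftarrow\tau$ and $\tau$ is derivable, then so is $\sigma$. Subscripts below denote modes.

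**Definition.** A *certificate* for $f$ with rates $0<\gamma<1\le\rho$ consists of potentials $P,Q,S,S'$ such that $(P\to0)_1$ and $(S\to S')_0$ are derivable, and

$$(Q\to0)_1\Leftarrow(S\to S')_1,\qquad(\rho Q\to0)_0\Leftarrow(Q\to0)_0,\qquad(\gamma P+Q\to0)_0\Leftarrow(P\to0)_0 .$$

The first relation says that $Q$ pays for one level when the recursive calls are free. The other two say that $Q$ grows at rate at most $\rho$ and that $P$ decays at rate $\gamma$.

**Theorem 7 (Certificates).** If $f$ has such a certificate, then for every $k\ge0$ the signature

$$f:_1\ \gamma^kP+2(1+\rho+\dots+\rho^{k-1})\,Q\to0$$

is derivable. On inputs with $Q>0$, it follows that

$$B_f=O\big(Q\log(2+P/Q)\big)\ \text{ if }\rho=1,\qquad B_f=O\big(Q+Q^{1-t}P^t\big)\ \text{ if }\rho>1,$$

where $t=\log\rho/\log(\rho/\gamma)$. The constants depend only on $\gamma$ and $\rho$.

*Proof.* The case $k=0$ is given. Suppose that $(uP+vQ\to0)_1$ is derivable with $u\le1$. By Lemma 4, so is $(S+uP+vQ\to S')_1$. Adding the three relations with weights $1,v,u$ gives

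$$\big(\gamma uP+(1+\rho v+u)Q\to0\big)_1\Leftarrow(S+uP+vQ\to S')_1 .$$

Since $1+u\le2$, this is the induction step. For the estimates, take the least $k$ with $\gamma^kP\le\rho^kQ$. ∎

**Templates.** In a *comparison program*, element expressions are variables and guards are Boolean combinations of comparisons. For these programs we extend the inference scheme of [9] with ghost variables.

A *template* for $f$ has a mode in $\{0,1\}$, a degree $d\ge1$, and a tuple of ghost element variables. It is a signature whose potentials are sums of a constant and one potential of degree at most $d$ per list. The coefficients are unknown nonnegative functions of the ghosts, the element arguments, and the selected list entries.

We generate the constraints that justify the template. Intermediate potentials have the same form and may also depend on the element variables of the clause. Each call uses the trivial signature with an unknown multiplier of that form, and the following signatures with multiplier $1$.

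- A call to an earlier function uses a fresh template of the same mode and degree.
- A recursive call uses the current template with the same ghosts. If $d>1$, it also uses a fresh cost-free template of degree $d-1$.

The ghosts of a fresh template are the current ghosts and the element variables of the clause. Generation terminates, since each fresh template has an earlier function or a smaller degree.

For a certificate, $P\to0$ and $S\to S'$ are templates without ghosts, and $Q$ is an unknown potential of the same form. The three relations generate constraints as above, with the assumed signature at recursive calls.

**Theorem 8 (Inference).** Given a comparison program, a degree, and rational rates, one can construct a finite linear program whose solutions are exactly the order-invariant solutions of these constraints. If the constraints have a solution in arbitrary bounded functions with $P$ and $Q$ order-invariant, then the linear program has a solution with the same $P$ and $Q$. Both statements also hold for the inference of a single signature $P\to0$.

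*Proof.* Each list term contains at most one list variable, so substitution preserves the form of the potentials. Comparing coefficients turns each constraint into finitely many statements of this kind: for all values of some element variables that satisfy a guard, a linear inequality holds between unknown functions applied to those variables.

Introduce one real variable for each unknown function and each order type of its arguments. Instantiate each inequality once for every order type of its element variables that satisfies the guard. This is the linear program.

Now take a bounded solution, and let $m$ bound the number of element variables in an inequality. For $\varepsilon>0$, round the solution down to multiples of $\varepsilon$. Color each subset of $A$ of size at most $m$ by the rounded values of all unknowns on all tuples from that subset, indexed by ranks. There are finitely many colors.

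By Ramsey's theorem, there is an infinite subset of $A$ on which the color depends only on the size. There the rounded functions are order-invariant, so they satisfy the linear program up to $O(\varepsilon)$. These approximate solutions are bounded. A limit point as $\varepsilon\to0$ is an exact solution with the given $P$ and $Q$. ∎

## 4 Evaluation

We evaluate the method by explicit derivations. It has not been implemented.

### 4.1 Benchmark Programs

| Program | Cost model | Principal bound |
|---|---|---|
| `msort` | comparisons | $\le n\lceil\log_2n\rceil+n$ |
| `asort` | comparisons | $\le9n+6n\log_2(1+\mathrm{Inv}/n)$ |
| Karatsuba product | calls | $O(n^{\log_23})$ |
| iterated logarithm | iterations | $O(\log^*n)$ |

**Theorem 9.** For every $k\ge0$, the following signatures are derivable, where $n$ is the input length:

$$\mathtt{msort}:_1\ kn+2^{1-k}\tbinom n2\to0,\qquad\mathtt{asort}:_1\ \big(2+\tfrac72k\big)n+\tfrac72\big(\tfrac23\big)^k\,\mathrm{Inv}\to0 .$$

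They give the first two rows of the table for $n\ge1$. Both functions have certificates with $\rho=1$ that solve the linear program of degree $2$.

*Proof.* Let $D_a(\ell)$ count the entries of $\ell$ smaller than $a$, so that $\mathrm{Inv}(x:\ell)=D_x(\ell)+\mathrm{Inv}(\ell)$. For all $p,\kappa\ge0$, the helpers have the following signatures.

| | Function | Mode | Signature |
|---|---|---|---|
| (a) | `merge` | $\kappa$ | $(p+\kappa)(\lvert xs\rvert+\lvert ys\rvert)\to p\lvert out\rvert$ |
| (b) | `halve` | $\kappa$ | $p\lvert zs\rvert\to p(\lvert l\rvert+\lvert h\rvert)$ |
| (c) | `split` | $\kappa$ | $(p+\kappa/2)\lvert zs\rvert\to p(\lvert l\rvert+\lvert h\rvert)$ |
| (d) | `peel m` | $\kappa$ | $(p+\kappa)\lvert xs\rvert\to p(\lvert s\rvert+\lvert r\rvert)$ |
| (e) | `peel m` | $0$ | $D_a(xs)\to D_a(r)$ |
| (f) | `halve` | $0$ | $\binom{\lvert zs\rvert}2\to2\binom{\lvert l\rvert}2+2\binom{\lvert h\rvert}2$ |
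| (g) | `peel m` | $0$ | $\mathrm{Inv}(m:xs)\to\mathrm{Inv}(r)+\lvert r\rvert$ |
| (h) | `split` | $0$ | $D_a(zs)+D_b(zs)\to\frac32(D_a(l)+D_b(h))$, for $a\le b$ |
| (i) | `split` | $0$ | $\mathrm{Inv}(zs)\to\frac32(\mathrm{Inv}(l)+\mathrm{Inv}(h))$ |

In (a)–(e), the matched elements pay for the tick and for their own place in the output. The recursive call uses the same signature. We check the other four, omitting clauses whose output needs no potential.

(f) Matching leaves $\binom{|zs|}2+2|zs|+1$. Rebuilding the outputs needs an extra $2|l|+2|h|$, which (b) supplies.

(g) If $m\le x$, use $\mathrm{Inv}(m:x:xs)\succeq\mathrm{Inv}(x:xs)$. If $m>x$, the input potential is $1+D_x(xs)+\mathrm{Inv}(m:xs)$. The output needs $1+D_x(r)+\mathrm{Inv}(r)+|r|$, which (e) and (g) supply.

(h) A matched pair with minimum $c$ and maximum $d$ releases at least $[a>c]+[b>d]+[b>c]$. The last term is at least each of the first two, so the sum is at least $\frac32([a>c]+[b>d])$. A singleton $c$ releases at least $2[a>c]$.

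(i) A matched pair with minimum $a$ and maximum $b$ leaves at least $\mathrm{Inv}(zs)+D_a(zs)+D_b(zs)$. Use (i) and (h) at the recursive call.

Now write $\langle v,u,w\rangle_\kappa$ for the signature $vn+uM\to w|out|$ in mode $\kappa$. Here $M=\binom n2$ for `msort` and $M=\mathrm{Inv}$ for `asort`.

*Merge sort.* After matching, (b) and (f) leave

$$2u\Big(\tbinom{|l|}2+\tbinom{|h|}2\Big)+(v+2u)(|l|+|h|)+(2v+u).$$

Recursive calls with input coefficients $v',u'$ need $u'$, $v'+u'$, and $2v'$ in these three places. With (a) and the singleton clause, we obtain $\langle v,u,w\rangle_\kappa\Leftarrow\langle v',u',w+\kappa\rangle_\kappa$ whenever

$$2u\ge u',\qquad v+2u\ge v'+u',\qquad2v+u\ge2v',\qquad v\ge w.$$

So $\iota=\langle1,0,1\rangle_0$ follows from itself, and $\langle0,2,0\rangle_1$ follows from itself plus $\iota$. Both are therefore derivable. Also $\langle v+1,u/2,0\rangle_1\Leftarrow\langle v,u,0\rangle_1+\iota$, which gives the family. For the table, take $k=\lceil\log_2n\rceil$.

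*Adaptive sort.* After `peel`, (d) and (g) leave

$$v+(v-\kappa)|s|+(v-\kappa+u)|r|+u\,\mathrm{Inv}(r).$$

By (c) and (i), `split` and the recursive calls need $(v'+\kappa/2)|r|+\frac23u'\,\mathrm{Inv}(r)$. By (a), the merges need $w+\kappa$ per element of $x:s$ and $w+2\kappa$ per element of the recursive results. So $\langle v,u,w\rangle_\kappa\Leftarrow\langle v',u',w+2\kappa\rangle_\kappa$ whenever

$$3u\ge2u',\qquad v+u\ge v'+\tfrac32\kappa,\qquad v\ge w+2\kappa .$$

Again $\iota$ follows from itself, and $\langle2,\frac72,0\rangle_1$ follows from itself plus $2\iota$. The step is $\langle v+\frac72,\frac23u,0\rangle_1\Leftarrow\langle v,u,0\rangle_1+2\iota$. For the table, take $k=\lceil\log_{3/2}(1+\mathrm{Inv}/n)\rceil$ and use $3.5/\log_21.5<6$.

*Certificates.* The same two systems of inequalities verify these certificates:

- For `msort`: $P=2\binom n2$, $Q=S=n$, $S'=|out|$, and $\gamma=\frac12$.
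- For `asort`: $P=2n+\frac72\mathrm{Inv}$, $Q=\frac72n$, $S=2n$, $S'=2|out|$, and $\gamma=\frac23$.

In the derivations of the helpers, of $P\to0$, and of $S\to S'$, each recursive call uses the caller's signature plus at most a cost-free signature of degree $1$. The latter use only themselves. All coefficients are order-invariant once $a$ and $b$ are ghosts, so the derivations fit the templates. ∎

Thus the bound for `asort` can be inferred from unannotated code. Fix degree $2$ and the rates above. Minimize the sum of the quadratic coefficients of $Q$ and those of $P$ on non-inverted pairs. The minimum is $0$, so by Theorem 7 every optimal solution proves $O(n\log(2+\mathrm{Inv}/n))$.

**Karatsuba multiplication.** The even–odd form of the truncated product [6] works on a list of coefficient pairs. On input $x:y:zs$, one loop forms the even entries of $zs$, its odd entries, and their sums. Each of these lists has the cost-free signature $(|zs|+1)/2\to|out|$. The function adds one element to each list, calls itself on all three, and combines the results in a loop along its input. The program is sized, with $\psi_c=X/2+1/2$ and $\gamma=3/4$. Theorem 6 gives $O(n^{\log_23})$.

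**Iterated logarithm.** Even linear potentials reach beyond Theorem 6. Both functions below return `[]` on shorter lists.

```
lg   (x:y:zs) = let (l,h) = halve zs in x : lg h
iter (x:y:zs) = tick 1; iter (lg (x:y:zs))
```

The function `halve` has the signature $|zs|/2\to|h|$. By induction on $k$, the tick-free function `lg` has $k+2^{-k-1}n\to|out|$, where the case $k=0$ justifies itself. So does $n\to0$ for `iter`. From a bound $c+\varepsilon n$ for `iter`, one unfolding gives $c+1+k\varepsilon+2^{-k-1}\varepsilon n$. Taking $k=1/\varepsilon$ adds $2$ to $c$ and exponentiates $1/\varepsilon$. Hence the principal bound is $O(\log^*n)$.

### 4.2 Other Measures of Disorder

On lists of distinct elements, order-invariant potentials are combinations of pattern counts. For a permutation $\sigma$, let $\mathrm{occ}_\sigma(\ell)$ count the subsequences of $\ell$ that are ordered like $\sigma$. The contraction behind `split` holds for every pattern, and it leads to the optimal comparison bound.

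**Theorem 10.** Fix a permutation $\sigma$ of length $k\ge2$, and let $n\ge2$. With constants depending only on $\sigma$:

1. Some comparison tree sorts every permutation $\pi$ of length $n$ with $O(n\log(2+\mathrm{occ}_\sigma(\pi)/n))$ comparisons.
2. For $0\le m\le n^k$, every comparison sort needs $\Omega(n\log(2+m/n))$ comparisons on some $\pi$ with $\mathrm{occ}_\sigma(\pi)\le m$.

The proof is in Appendix A. The case $\sigma=21$ is classical [5], and it shows that the bound for `asort` is optimal up to a constant.

### 4.3 A Datatype for Skew Heaps

On trees, a single inductive potential can already contain a logarithm. Fix a real $p\in(0,1)$ and define, in the style of LRT,

```
data Heap a <q> where
  Leaf :: Heap a <q>
  Node :: Heap a <p*q> -> a^q -> Heap a <p + (1-p)*q> -> Heap a <q>
```

That is, $\Phi_q(\mathtt{Leaf})=0$ and

$$\Phi_q(\mathtt{Node}\ l\ x\ r)=q+\Phi_{pq}(l)+\Phi_{p+(1-p)q}(r).$$

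To meld two nonempty skew heaps [23], one comparison finds the heap `Node l x r` with the smaller root. If `h` is the other heap, the result is `Node (meld r h) x l`. Melding with `Leaf` returns the other argument. Deleting the minimum melds the two subtrees of the root.

**Proposition 11.** The function `meld` has the type `Heap a <1> -> Heap a <1> -> Heap a <0>`. Let $\phi$ be the golden ratio and $p=1/\phi$. With the potential $\Phi_1$, creating a singleton has amortized cost $1$. Melding to size $n$ costs at most $1.05\log_2(n+1)$ comparisons, and deleting from size $n$ costs at most $\log_\phi n$.

*Proof.* By induction, $\Phi_q=\Phi_0+qW$, where $W(\mathtt{Leaf})=0$ and

$$W(\mathtt{Node}\ l\ x\ r)=1+pW(l)+(1-p)W(r).$$

So $\Phi_1\ge\Phi_0$, which covers the leaf cases of `meld`. Matching a node at $q=1$ gives $1+\Phi_p(l)+\Phi_1(r)$. The unit pays for the comparison, and $\Phi_1(r)$ goes to the recursive call. The new node at $q=0$ needs $\Phi_0$ on its left child and $\Phi_p$ on its right child $l$. Both are available.

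Now walk down a heap with $n$ nodes, turning left with probability $p$. By the chain rule, the leaf reached has entropy $H(p)\,W$, where $H$ is the binary entropy function. Hence $W\le\log_2(n+1)/H(p)$.

Restoring $\Phi_1$ on the result of `meld` costs $W$ of that result. Deletion must also raise the left subtree from $\Phi_p$ to $\Phi_1$, which costs $(1-p)W(l)$. Its amortized cost is therefore at most $(2-p)\log_2n/H(p)$. For $p=1/\phi$ we have $1-p=\phi^{-2}$, so $H(p)=(2-p)\log_2\phi>0.959$. ∎

The constant for deletion is that of Kaldewaij and Schoenmakers [14], which Schoenmakers showed to be tight [22].

### 4.4 Discussion and Limitations

Theorem 6 is relative to the recurrence (1), so it gives a tight bound whenever that recurrence is tight. The recurrence bounds each call separately and loses correlations between the sizes of sibling calls. The theorem uses multivariate potentials, while the derivations in Theorem 9 need only one potential per list. Both use more polymorphic recursion than the type instantiation of the LRT core calculus provides.

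Theorem 8 is complete only for its templates and the chosen degree and rates. Its linear program can be exponentially large or worse, and it does not cover arithmetic on elements.

Theorem 10 counts comparisons and does not bound running time. We give a typed program only for inversions. In Proposition 11 the logarithm is read from a closed form outside the type system, as with the library datatypes of [16].

## 5 Related work

AARA originates with Hofmann and Jost [10]. We use polynomial potentials [8], cost-free types and their inference [9], multivariate potentials [7], and value-dependent coefficients [16]. It is known that some functions need a different annotation on each level of their recursion [9]. Kahn et al. [13] represent infinite families of cost-free types by linear maps, and their running example shows how halving a list multiplies its quadratic annotation. To our knowledge, the infimum over such families has not been used to obtain non-polynomial bounds. Balancing two estimates, as in Theorem 7, is the familiar interpolation argument from analysis.

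Recurrence-based analysis goes back to Wegbreit [26], and TiML [25] applies the master theorem within a type system. Chatterjee et al. [2] synthesize ranking functions from templates that contain logarithms and fractional powers. Hofmann et al. [11] add logarithmic potentials to AARA. Walch et al. [24] extend that line to skew heaps and infer the golden-ratio bounds from logarithmic templates. Pham et al. [21] let AARA bound cost in terms of a quantity such as recursion depth, which a second analysis then bounds. The walk length $W$ of Section 4.3 is used, with $p=1/2$, for randomized meldable heaps [4]. The reduction to order-invariant solutions in Theorem 8 follows an idea from locally finite constraint satisfaction [15].

Sorting in time $O(n\log(2+\mathrm{Inv}/n))$ is due to Guibas et al. [5]. Our `asort` resembles Splitsort [17], which also recurses on two lists left over from a sorted subsequence. When the pattern does not occur, Theorem 10(1) follows from [3] and [18], and Opler [20] achieves linear running time; see also [12]. Theorem 10 covers every number of occurrences.

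## A Proof of Theorem 10

We use two published results.

- The number of $\sigma$-avoiding permutations of length $n$ is at most $c_\sigma^n$ for a constant $c_\sigma$ [18].
- For every positive probability distribution $w$ on the permutations of length $n$, some comparison tree sorts each $\pi$ with at most $\log_2(1/w(\pi))+2n$ comparisons [3, 19]. The tree inserts the elements one at a time. Each insertion uses a Gilbert–Moore search tree, which finds a position of conditional probability $q$ within $\log_2(1/q)+2$ comparisons.

*Claim.* If $r$ is a list of distinct elements of even length and `split r` returns $(l,h)$, then

$$\mathrm{occ}_\sigma(l)+\mathrm{occ}_\sigma(h)\le\tfrac23\,\mathrm{occ}_\sigma(r).$$

*Proof.* In an occurrence inside $l$, replace the largest entry by its partner, which is larger. In an occurrence inside $h$, replace the smallest entry by its partner, which is smaller. Partners are adjacent in $r$, so the result is again an occurrence. Since $k\ge2$, it meets both $l$ and $h$.

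Such a mixed occurrence determines the pairs that it uses. It therefore arises from at most one occurrence in $l$ and at most one in $h$. So $r$ has at least $\frac12(\mathrm{occ}_\sigma(l)+\mathrm{occ}_\sigma(h))$ mixed occurrences, in addition to those inside $l$ and $h$. ∎

**Upper bound.** We encode the relative order of a list $\ell$ of distinct elements whose length is known. The empty list has the empty code. Otherwise, mark every entry that is the first entry of an occurrence of $\sigma$. At most $\mathrm{occ}_\sigma(\ell)$ entries are marked, and the unmarked entries form a $\sigma$-avoiding list $s$. If the number of marked entries is odd, set one aside. Apply `split` to the other marked entries to obtain $l$ and $h$.

For each position and each rank of $\ell$, record which of these four parts contains it. Then record the relative order of $s$. By the first cited result, this takes $O(|\ell|)$ bits in total. Finally, encode $l$ and $h$ recursively. These data determine the relative order of $\ell$, and the code is prefix-free.

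Let $\pi$ have length $n$ and $m$ occurrences of $\sigma$. By the claim, the lists at depth $j$ of the recursion contain at most $(2/3)^jm$ occurrences in total. So the lists at depth $j+1$ have total length at most $\min(n,(2/3)^jm)$. The code length is therefore

$$L(\pi)=O\Big(n+\sum_{j\ge0}\min\big(n,(2/3)^jm\big)\Big)=O\big(n\log(2+m/n)\big).$$

By Kraft's inequality, there is a distribution with $w(\pi)\ge2^{-L(\pi)}$. The second cited result gives the comparison tree.

**Lower bound.** A *direct sum* is a concatenation of at least two blocks in which each block lies below the next in value. A permutation and its complement cannot both be direct sums. By symmetry, we may therefore assume that $\sigma$ is not one.

Let $b=\max(1,\lfloor(m/n)^{1/(k-1)}\rfloor)$, so that $b\le n$. Consider the permutations made of $\lfloor n/b\rfloor$ arbitrary blocks of length $b$ followed by singletons, with each block below the next. Every occurrence of $\sigma$ lies within one block. There are none if $b=1$, and at most $nb^{k-1}\le m$ otherwise.

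Distinguishing these permutations takes $\lfloor n/b\rfloor\log_2b!$ comparisons in the worst case. Sorting any input also takes at least $n-1$. Together these bounds give $\Omega(n\log(1+b))=\Omega(n\log(2+m/n))$. ∎
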